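\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{tm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newcommand{\bsquare}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of the Reversibility Criterion\\ for an Integer Modular Additive Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An additive noise model reveals the direction of causality unless it is reversible. Suzuki, Inazumi, Washio and Shimizu stated a necessary and sufficient condition for reversibility when the variables are integers modulo a prime power. We give a short proof based on one identity among four conditional distributions. It needs no separate treatment of vanishing noise probabilities, and it yields a criterion for every modulus. The printed statement is false if read literally and needs two repairs: one parameter must be redefined, and the mechanism must be affine or be absorbed into the cause, as it is in the original proof. We prove the repaired theorem and show that both repairs are needed.
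\end{abstract}

\section{Introduction}

We study when the joint distribution of two cyclic random variables determines which one is the cause. Let $X,Y$ take values in $\M:=\{0,1,\dots,m-1\}$, $m\geq2$, with arithmetic modulo $m$, and suppose that
\begin{equation}\label{forward}
Y=f(X)+e\ ,
\end{equation}
where $f:\M\to\M$ is injective and $e$ is independent of $X$. The pair $X,Y$ is \emph{reversible} if also
\begin{equation}\label{backward}
X=g(Y)+h
\end{equation}
for some $g:\M\to\M$ and some $h$ independent of $Y$. Otherwise the direction is identifiable. This is the bivariate integer modular acyclic additive noise (IMAN) model, a discrete counterpart of the models in \cite{Shimizu,Hoyer}.

The main theorem of Suzuki et al.\ \cite[Theorem 1]{Suzuki} characterizes reversibility, for $m$ a prime power, by periodicity and balance conditions on the distributions of $X$ and $e$. Two points in its statement need repair. First, the period $c$ in the theorem must be the greatest common divisor of $m$ and the differences of the possible noise values. With the printed definition, the theorem contradicts Lemma 2 of the same paper. Second, the proofs in \cite{Suzuki} replace $X$ by $f(X)$ in Eq.~(\ref{backward}). This preserves reversibility when $f$ is affine, but not in general. Our theorem covers every injective $f$ under that convention, and every affine injective $f$ under the literal definition.

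This paper contributes
\begin{enumerate}
\item a short, self-contained proof of the repaired theorem, which settles all other moduli at the same time (Theorem~\ref{main}), and
\item an exact comparison with the printed statement, showing that the excluded mechanisms and noise distributions are ones for which it fails (Corollary~\ref{printed}).
\end{enumerate}

Section 2 reviews earlier work. Section 3 states the results with examples, and Section 4 concludes. The whole proof of the theorem is in Appendices \ref{prooflemma} and \ref{proofmain}.

\section{Related Works and Discussion}

Peters et al.\ \cite{Peters} introduced additive noise models with cyclic values and wrote reversibility as a functional equation for the probabilities. They showed that it is a non-generic property. They also observed that it holds for uniform noise, and for a uniform cause with a bijective affine mechanism. Inazumi et al.\ \cite{Inazumi} treated binary variables.

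The closest work is \cite{Suzuki}, and we know of no later proof or correction of its theorem. Its proof (Appendix D there) examines the matrix of conditional probabilities of $f(X)$ given $Y$. For positive noise probabilities, it passes to submatrices determined by two periods, distinguishes which period is smaller, and follows the pattern of indices in the shifted rows. When some noise probabilities vanish, it cuts the matrix into positive blocks and applies the first case to each block. The blocks must also have compatible normalizing constants, and this requirement is what the printed criterion misses.

We keep three ideas from \cite{Suzuki}: reversibility means that the rows of the matrix are cyclic shifts of each other; two equal rows give a period of the noise distribution; and multiplying entries removes an unknown constant. The new step is an identity among four rows, Eq.~(\ref{four}), which replaces the analysis of submatrices, index patterns and blocks. It is similar in spirit to the mixed derivative of the log-density used by Hoyer et al.\ \cite{Hoyer} for continuous variables. We combine it with the equality case of the Cauchy--Schwarz inequality.

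The Skitovich--Darmois theorems for finite abelian groups \cite{Feldman,Mazur} also derive periodicity from independence. They concern linear forms, whereas $g$ in Eq.~(\ref{backward}) is an arbitrary function. Later work on categorical data, such as \cite{Ni,Figueiredo}, studies identifiability in other model classes. None of the cited results is used in our proof.

\section{Analysis of Bivariate Reversibility}

Write $p(x):=P(X=x)$, $q(x):=P(e=x)$ and $S:=\{x:q(x)>0\}$. As in \cite{Suzuki}, we assume that $p(x)>0$ for all $x$, while $q$ may have zeros. Then $C_y:=P(Y=y)>0$ for all $y$, and we call
\[
R_y(x):=P(X=x\mid Y=y)=\frac{p(x)\,q(y-f(x))}{C_y}
\]
the $y$th \emph{row}. The variable $X-g(Y)$ is independent of $Y$ exactly when $R_y(x+g(y))$ does not depend on $y$. Thus $X,Y$ are reversible if and only if every row is a cyclic shift of $R_0$.

A function $v$ on $\M$ \emph{has period} $k$ if $v(x+k)=v(x)$ for all $x$. Its periods are the multiples of its least positive period, which divides $m$. Let $a$, $b$ and $c^*$ be the least positive periods of $p$, of $q$ and of the indicator of $S$, respectively, and let
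\[
c:=\gcd\bigl(\{m\}\cup\{i-j: i,j\in S\}\bigr)\ .
\]
Since $S+c^*=S=S+b$, we have
\begin{equation}\label{divides}
c\mid c^*\mid b\ .
\end{equation}
The set $S$ lies in one residue class modulo $c$, and $c=c^*$ exactly when it fills that class. This includes everywhere positive $q$ (where $c=1$) and constant noise (where $c=m$).

For $k\mid m$, the \emph{balance condition} $P_k$ of \cite{Suzuki} says that the restrictions of $p$ to the residue classes modulo $k$ agree up to translations and positive factors. Comparing each class with $k\M=\{0,k,\dots,m-k\}$, we may write it as follows.
\begin{description}
\item[$P_k$:] For every $y\in\M$ there are $g(y)\equiv y \pmod k$ and $\lambda_y>0$ such that $p(x+g(y))=\lambda_y\,p(x)$ for all $x\in k\M$.
\end{description}
Note that $P_1$ always holds. Also, $P_k$ holds whenever $p$ has period $k$, because $p$ is then constant on each class. Finally, we name the condition that appears in the theorem.
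\begin{description}
\item[$Q_k$:] Either $p$ has period $k$, or $q$ has period $k$ and $P_k$ holds.
\end{description}

The printed statement of \cite[Theorem 1]{Suzuki} is that, for $m$ a prime power and $f$ injective, reversibility is equivalent to $Q_{c^*}$. Two small moduli show why it needs repair.

\begin{ex}[$m=3$]\rm
Let $f(x)=x$, $p=(1,1,2)/4$ and $q=(1,1,0)/2$. Then $c^*=3$, so $Q_{c^*}$ holds trivially. But $R_1=(1,1,0)/2$ and $R_2=(0,1,2)/3$ are not shifts of each other, so $X,Y$ are not reversible. Here $c=1$, and $Q_c$ fails.
\end{ex}

\begin{ex}[$m=4$]\rm
Let $f$ exchange $1$ and $2$ and fix $0$ and $3$, and let $p=q=(1,2,1,2)/6$. Then $R_y=(1,2,2,4)/9$ for even $y$ and $R_y=(2,4,1,2)/9$ for odd $y$, so Eq.~(\ref{backward}) holds with $g(y)=2y$. But $c=c^*=1$ and none of $X$, $f(X)$, $e$ is uniform, so $Q_1$ fails.
\end{ex}

The only auxiliary fact needed for the theorem is the following.

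\begin{lm}[Rearrangements]\label{rearr}
Let $r$ be a probability vector, and let each of $v,w$ be obtained by permuting its entries. If $v(x)w(x)=\kappa\,r(x)^2$ for all $x$ and a constant $\kappa>0$, then $v=w=r$.
\end{lm}
Proof. See Appendix \ref{prooflemma}.\hfill$\bsquare$

\begin{tm}[Reversibility criterion]\label{main}
Let $f$ be injective and affine, that is, $f(x)=\alpha x+\beta$ with $\alpha$ invertible modulo $m$.
\begin{enumerate}
\item If $m$ is a prime power, then $X,Y$ are reversible if and only if either $p$ has period $c$, or $q$ has period $c$ and $P_c$ holds.
\item For any $m$, the pair $X,Y$ is reversible if and only if $P_b$ holds and $\gcd(a,b)$ divides $c$.
\end{enumerate}
For an arbitrary injective $f$, both statements hold for the pair $f(X),Y$, with $p$ the distribution of $f(X)$.
\end{tm}
Proof. See Appendix \ref{proofmain}.\hfill$\bsquare$

\medskip
The last sentence of the theorem is the setting of Appendices B--D of \cite{Suzuki}. We now compare the theorem with the printed statement.

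\begin{cor}[Scope of the printed statement]\label{printed}
Let $m$ be a prime power and let $f$ be injective.
\begin{enumerate}
\item If $f$ is affine, then $Q_{c^*}$ is necessary for reversibility, for all $p$ and $q$.
\item If $f$ is affine and $q$ is given, then $Q_{c^*}$ is sufficient for all $p$ if and only if $c^*=c$.
\item If $f$ is not affine, there are $p,q$ with $c=c^*=1$ that satisfy $Q_1$ although $X,Y$ are not reversible.
\end{enumerate}
Statements 1 and 2 also hold for the pair $f(X),Y$ with any injective $f$.
\end{cor}
Proof. 1. Apply Theorem~\ref{main} and Eq.~(\ref{divides}). If $p$ has period $c$, it has period $c^*$. If $q$ has period $c$, then $b=c^*=c$. So $Q_c$ implies $Q_{c^*}$.

2. If $c^*=c$, this is Theorem~\ref{main}. Otherwise $q$ does not have period $c$, by Eq.~(\ref{divides}). Let $p$ be proportional to $2$ on $c^*\M$ and to $1$ elsewhere. It has period $c^*$ but not $c$, so $Q_{c^*}$ holds and $Q_c$ fails.

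3. Let $p$ be uniform and let $q$ have distinct positive entries, so that $R_y(x)=q(y-f(x))$. If $R_1(x+t)=R_0(x)$ for all $x$, then $f(x+t)=f(x)+1$, and hence $f(kt)=f(0)+k$ for all $k$. This forces $t$ to be invertible and $f(x)=t^{-1}x+f(0)$, a contradiction.\hfill$\bsquare$

\medskip
With the repaired $c$, Corollaries 1 and 2 of \cite{Suzuki} follow at once in the setting of Theorem~\ref{main}. Indeed, $c=1$ if $q$ is everywhere positive, or if $m$ is prime and $e$ is not constant, and $Q_1$ says that $p$ or $q$ is uniform. For constant $e$ we have $c=m$, and $Q_m$ always holds. The case $c=1$ has an equally simple answer for every modulus.

\begin{cor}[Coprime periods]\label{coprime}
In the setting of Theorem~\ref{main}, let $m$ be arbitrary and $c=1$. Then reversibility holds if and only if $\gcd(a,b)=1$.
\end{cor}
Proof. By part 2 of the theorem, it suffices to show that $\gcd(a,b)=1$ implies $P_b$. Use the Chinese remainder theorem to choose $g(y)\equiv0\pmod a$ with $g(y)\equiv y\pmod b$, and take $\lambda_y=1$.\hfill$\bsquare$

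\begin{ex}[$m=6$]\rm
Let $f(x)=x$. Any $p$ of period $2$ and any $q$ of period $3$ give a reversible pair, with $g(y)=4y$. This explains Example 2 of \cite{Suzuki}, and shows that $p$ and $q$ need not share a parameter as they do there.
\end{ex}

\section{Discussion and Conclusion}

The proof rests on one observation: if shifting row $y$ by $g(y)$ gives row $0$ for every $y$, then $y-g(y)$ is a period of $q$. The noise then cancels from the reversibility equation, and what remains is a condition on $p$ over the support of the noise. The assumption that $m$ is a prime power enters only in the last step, through $\gcd(a,b)\in\{a,b\}$.

For non-affine $f$ under the literal definition, Theorem~\ref{main} and part 3 of Corollary~\ref{printed} show that the same $p$ and $q$ can be reversible for one injective mechanism and irreversible for another. A criterion covering all injective $f$ in that sense must therefore involve $f$ itself. We do not give one here.

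\appendix

\section{Proof of Lemma~\ref{rearr}}\label{prooflemma}

Let $U$ be the support of $r$. By hypothesis $v$ and $w$ are positive on $U$. Each has exactly $|U|$ positive entries, so both have support $U$, and $\prod_Uv=\prod_Uw=\prod_Ur$. Multiplying the hypothesis over $U$ gives $\kappa^{|U|}=1$, so $\kappa=1$. Therefore
\[
\sum_x\bigl(v(x)-w(x)\bigr)^2=\sum_xv(x)^2+\sum_xw(x)^2-2\sum_xr(x)^2=0\ .
\]
Thus $v=w$, and $v^2=r^2$ gives $v=r$.\hfill$\bsquare$

\section{Proof of Theorem~\ref{main}}\label{proofmain}

It suffices to treat $Y=X+e$. The pair $f(X),Y$ always has this form. If $f$ is affine, then $f(X)-f(g(Y))=\alpha(X-g(Y))$, so replacing $X$ by $f(X)$ does not affect reversibility. Nor does it affect $a$ or $P_k$, because $f$ permutes the residue classes modulo $k$ and turns translation by $t$ into translation by $\alpha t$.

Adding a constant to $e$ and $Y$, we may also assume $0\in S$. Put $T:=-S$. Then $0\in T$, $T+b\M=T$, and $c$ is the greatest common divisor of $m$ and the elements of $T$.

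Reversibility means that $R_y(x+g(y))=R_0(x)$ for some $g$ and all $x,y$. Since proportional probability vectors are equal, this is equivalent to
\begin{equation}\label{rev}
p(x+g(y))\,q(y-g(y)-x)=\lambda_y\,p(x)\,q(-x)\qquad(x,y\in\M)
\end{equation}
with constants $\lambda_y>0$. We assume Eq.~(\ref{rev}) in Steps 1 and 2.

\medskip\noindent
\textbf{Step 1: $P_b$ is necessary.}
Fix $y$, and put $t:=g(y)$ and $u:=y-t$. Pairing four factors in two ways, we obtain
\begin{equation}\label{four}
\begin{split}
R_u(x)\,R_t(x+t)&=\frac{p(x)\,q(u-x)\;p(x+t)\,q(-x)}{C_uC_t}\\
&=\kappa\,R_0(x)\,R_y(x+t)=\kappa\,R_0(x)^2\ ,
\end{split}
\end{equation}
where $\kappa=C_0C_y/(C_uC_t)$. Both factors on the left are shifts of $R_0$, so Lemma~\ref{rearr} gives $R_u=R_0$. Cancelling $p(x)$ shows that the probability vectors $q(u-x)$ and $q(-x)$ are proportional, hence equal. Thus $u$ is a period of $q$, and $q$ cancels from Eq.~(\ref{rev}) for $x\in T$. For every $y$ we have shown
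\begin{equation}\label{key}
g(y)\equiv y\pmod b\ ,\qquad p(x+g(y))=\lambda_y\,p(x)\quad(x\in T)\ .
\end{equation}
Since $b\M\subseteq T$, this includes $P_b$.

\medskip\noindent
\textbf{Step 2: $\gcd(a,b)\mid c$ is necessary.}
Let $d\in T$. For any $y$, put $u:=y-g(y)\in b\M$. Both $u$ and $u+g(d)$ lie in $T$, being congruent to $0$ and $d$ modulo $b$. Three applications of Eq.~(\ref{key}) give
\[
p(y+g(d))=\lambda_y\,p(u+g(d))=\lambda_y\lambda_d\,p(u)=\lambda_d\,p(y)\ .
\]
Summing over $y$ gives $\lambda_d=1$, so $a\mid g(d)$. As $b\mid d-g(d)$, the number $\gcd(a,b)$ divides every $d\in T$. It also divides $m$, so it divides $c$.

\medskip\noindent
\textbf{Step 3: the two conditions are sufficient.}
Take $g$ and $\lambda_y$ from $P_b$. The equality $p(x+g(y))=\lambda_y\,p(x)$ holds for $x\in b\M$, and both sides have period $a$ in $x$. It therefore holds on
\[
a\M+b\M=\gcd(a,b)\M\supseteq c\M\supseteq T\ .
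\]
Multiplying by $q(y-g(y)-x)=q(-x)$, which vanishes outside $T$, gives Eq.~(\ref{rev}). This proves part 2.

\medskip\noindent
\textbf{Step 4: prime powers.}
Here $\gcd(a,b)$ equals $a$ or $b$. By part 2, reversibility is therefore equivalent to
\[
(a\mid c\ \text{ and }\ P_b)\qquad\text{or}\qquad(b\mid c\ \text{ and }\ P_b)\ .
\]
Recall that $c\mid b$. If $a\mid c$, then $p$ has period $b$, so $P_b$ is automatic. If $b\mid c$, then $b=c$, so $P_b$ is $P_c$. This proves part 1.\hfill$\bsquare$

\begin{thebibliography}{9}

\bibitem{Shimizu}
S. Shimizu, P. O. Hoyer, A. Hyv\"arinen, A. Kerminen,
A linear non-Gaussian acyclic model for causal discovery,
Journal of Machine Learning Research 7 (2006) 2003--2030.

\bibitem{Hoyer}
P. O. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Sch\"olkopf,
Nonlinear causal discovery with additive noise models,
Advances in Neural Information Processing Systems 21 (2009).

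\bibitem{Suzuki}
J. Suzuki, T. Inazumi, T. Washio, S. Shimizu,
Identifiability of an integer modular acyclic additive noise model and its causal structure discovery,
arXiv:1401.5625 (2014).

\bibitem{Peters}
J. Peters, D. Janzing, B. Sch\"olkopf,
Causal inference on discrete data using additive noise models,
IEEE Transactions on Pattern Analysis and Machine Intelligence 33 (2011) 2436--2450; arXiv:0911.0280.

\bibitem{Inazumi}
T. Inazumi, T. Washio, S. Shimizu, J. Suzuki, A. Yamamoto, Y. Kawahara,
Discovering causal structures in binary exclusive-or skew acyclic models,
Proceedings of the 27th Conference on Uncertainty in Artificial Intelligence (2011); arXiv:1202.3736.

\bibitem{Feldman}
G. M. Feldman,
More on the Skitovich--Darmois theorem for finite Abelian groups,
Theory of Probability and Its Applications 45 (2001) 507--511.

\bibitem{Mazur}
I. P. Mazur,
The Skitovich--Darmois theorem for finite Abelian groups,
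arXiv:1106.4134 (2011).

\bibitem{Ni}
Y. Ni,
Bivariate causal discovery for categorical data via classification with optimal label permutation,
arXiv:2209.08579 (2022).

\bibitem{Figueiredo}
M. A. T. Figueiredo, C. A. Oliveira,
Distinguishing cause from effect on categorical data: the uniform channel model,
arXiv:2303.08572 (2023).

\end{thebibliography}

\end{document}
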